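\documentclass[a4paper,envcountsame]{llncs}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\pair}[2]{\left(\begin{smallmatrix}#1\\#2\end{smallmatrix}\right)}

\title{Geometric Nontermination Arguments for Real Linear Loops
Closed under Maximum, Minimum, or Median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Loops Closed under Maximum, Minimum, or Median}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider loops over the reals that start in an arbitrary state and whose
transition relation is built from non-strict rational linear inequalities by
conjunction \emph{and disjunction}. Their termination is undecidable.
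We show that it is decidable, and in coNP, if the relation is closed under
componentwise maximum, minimum, or median.
Every nonterminating loop of this kind has a geometric nontermination argument.
It uses a single path for maximum and minimum, and a cycle of at most $2n$ paths
for median, where $n$ is the number of variables.
For maximum and minimum, decidability extends to strict inequalities.
We reduce these problems to the recently solved conjunctive case by means of a
theorem on arbitrary real sequences: they have tight upper envelopes on which
finitely many prescribed linear tests do not oscillate.
Finally, we show that every constraint language that contains bounds and
two-variable threshold clauses, and that has none of the three closure
properties, has a PSPACE-hard termination problem.
The problem is undecidable if the language also contains $x\le y+z$.
\end{abstract}

\section{Introduction}
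\label{sec:introduction}

A common way to refute termination of a program is to select a cycle in its
control flow graph and to show that this cycle can be repeated forever.
For the second task, Leike and Heizmann~\cite{LH} introduced
\emph{geometric nontermination arguments (GNTAs)}, which describe an infinite
execution as a sum of geometric series. They proved that GNTAs are complete for
deterministic conjunctive linear loops with nonnegative eigenvalues.
Karimov, Ouaknine, and Worrell~\cite{KOW} recently showed that every
nonterminating conjunctive linear loop over the reals has an execution in closed
form, and that termination of such loops is decidable.

These results concern one given cycle. If the loop body branches, there are
infinitely many cycles to try, and all of them may terminate although the loop
does not. Indeed, termination of linear loops with branches is
undecidable~\cite{BBKPT,Tiwari}. We therefore ask for which branching loops it
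suffices to look for a GNTA on a short cycle.

Our starting point is the fixed point lemma of~\cite{LH}: a conjunctive loop with
a bounded infinite execution has a fixed point. Its proof rests on the fact that
the \emph{average} of transitions is a transition, and averaging removes
oscillation. Disjunctions destroy this property, but they are compatible with
other operations. We study loops in which the componentwise \emph{maximum} of two
transitions is a transition, and likewise for the \emph{minimum} of two and the
\emph{median} of three. On Boolean variables these conditions describe dual Horn,
Horn, and 2-CNF formulas. Over the reals they allow any number of variables,
unbounded nondeterminism, coefficients of any size, and exponentially many paths.
Loops closed under maximum can even simulate every counter machine from a given
initial state (Example~\ref{ex:stem}).

\begin{figure}[t]
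\small
\begin{minipage}[t]{0.37\textwidth}
\begin{verbatim}
while (max(a,b)+c >= 1
       and c <= -1):
  a, b := 2*b, 2*a;
  c := 2*c;
\end{verbatim}
\centerline{(a)}
\end{minipage}
\begin{minipage}[t]{0.35\textwidth}
\begin{verbatim}
while (a >= 0):
  if (a>=b): a := a-1;
  else:      a := b-1;
  b := b-1;
\end{verbatim}
\centerline{(b)}
\end{minipage}
\begin{minipage}[t]{0.26\textwidth}
\begin{verbatim}
while (a >= 1
    or a <= -1):
  a := -2*a;

\end{verbatim}
\centerline{(c)}
\end{minipage}
\caption{Three loops with two paths each. The first two are closed under maximum,
and the third is closed under median.}
\label{fig:intro}
\end{figure}

The loop in Figure~\ref{fig:intro}a has the execution
$(2,0,-1)$, $(0,4,-2)$, $(8,0,-4),\ldots$, which alternates between the paths
guarded by $a+c\ge1$ and $b+c\ge1$. If we draw a curve through the peaks of each
variable, we get $2^t(2,2,-1)$. This \emph{envelope} is again an execution, and it
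stays on one path. We show that suitable envelopes exist for every execution,
however irregular it is and however fast it grows. The difficulty is that the
variables peak at unrelated times, while their envelopes must be chosen so that
even linear combinations with cancelling leading terms do not oscillate.

Consequently, a loop closed under maximum terminates as soon as each of its paths
does. In Figure~\ref{fig:intro}b it is enough to observe that $a$ is a ranking
function for the first path and $b$ for the second. This reasoning fails for
Figure~\ref{fig:intro}c: neither path can be taken twice in a row, but they can
alternate forever. For loops closed under median we show that such alternation
never needs a period above $2n$.

We define GNTAs for branching loops in Section~\ref{sec:gnta} and construct
envelopes in Section~\ref{sec:envelopes}. In Section~\ref{sec:completeness} we
prove that GNTAs are complete for the three classes.
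Section~\ref{sec:decidability} derives decidability. It also shows that, among the
constraint languages with bounds and threshold clauses, these classes are the only
ones for which short cycles suffice. Throughout, variables are real and the
initial state is unrestricted. Inequalities are non-strict unless stated
otherwise.

\section{Preliminaries}
\label{sec:preliminaries}

A set is \emph{semilinear} if it is defined by a Boolean combination of linear
inequalities with rational coefficients. Projections of semilinear sets are
semilinear, and projections of finite unions of closed polyhedra are again such
unions. Vectors are compared componentwise.

\subsection{Branching Loops}

\begin{definition}[Branching Loop]
A \emph{branching loop} with $n\ge1$ variables is a relation
$R\subseteq\R^n\times\R^n$, given by a formula built with $\land$ and $\lor$ from
non-strict rational linear inequalities in $\vec x$ and $\vec x'$.
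It is \emph{nonterminating} if it has an \emph{infinite execution}, that is, a
sequence with $(\vec x(t),\vec x(t+1))\in R$ for all $t\in\N$.
\end{definition}

A \emph{path} is a conjunction of some of the inequalities of the formula that
implies the formula propositionally. Thus $R$ is the union of its finitely many
paths. A \emph{cycle} of length $p$ is a list of paths $P_1,\ldots,P_p$.
We identify it with the composition of these relations, which is a rational
polyhedron and hence a conjunctive loop. We use the following known results.

\begin{theorem}[Conjunctive Loops]\label{thm:conjunctive}
Let $P$ be a loop with $n$ variables given by a conjunction of non-strict rational
linear inequalities.
\begin{enumerate}
\item[(a)] If $P$ is nonterminating, it has an infinite execution
$\vec x(t)=\sum_\rho\rho^t\vec p_\rho(t)$ with finitely many real bases
$\rho\ge1$ and vectors $\vec p_\rho$ of polynomials \cite[Thm.~1]{KOW}.
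\item[(b)] $P$ is nonterminating iff there are a translate $C$ of a cone with at
most $n$ generators and an affine map $F\colon C\to C$ with
$(\vec z,F(\vec z))\in P$ for all $\vec z\in C$ \cite[Thm.~3]{KOW}.
\item[(c)] Nontermination of such loops is in NP \cite[Thm.~1]{WT}.
\end{enumerate}
\end{theorem}

\subsection{Closure Properties}

A set $R\subseteq\R^k$ is \emph{max-closed} if it contains the componentwise
maximum of any two of its points. \emph{Min-closed} sets are defined dually.
The set is \emph{median-closed} if it contains the componentwise median of any
three of its points. Each property is preserved by intersection, and negating all
variables exchanges the first two.

Let $\varphi$ be a term built from constants and primed or unprimed variables with
$+$, positive factors, $\min$, and $\max$. Then $v\le\varphi$ is max-closed for
every variable or constant $v$. A constraint on two variables is median-closed if
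its truth is monotone or antitone in each of them. Constraints on one variable have
all three properties.

The next lemma collects two standard facts; compare~\cite{JC} and~\cite{BP,JCC}.
A \emph{literal} is a coordinate function or its negative.

\begin{lemma}[Local Tests]\label{lem:local}
Let $R\subseteq\R^k$.
\begin{enumerate}
\item[(a)] The least max-closed superset of $R$ is $R_1\cap\dots\cap R_k$, where
\[R_i=\{\vec y\mid\exists\vec z\in R\colon\ \vec z\le\vec y,\ z_i=y_i\}.\]
\item[(b)] If $R$ is median-closed, then $\vec y\in R$ iff
$(u(\vec y),v(\vec y))\in R_{uv}$ for all literals $u,v$, where
\[R_{uv}=\{(a,b)\mid\exists\vec z\in R\colon\ u(\vec z)\le a,\ v(\vec z)\le b\}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each $R_i$ is max-closed and contains $R$. A point of the intersection is the
maximum of its $k$ witnesses.

(b) The condition is clearly necessary. It says that the sets
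$H_u=\{\vec z\in R\mid u(\vec z)\le u(\vec y)\}$ intersect pairwise. If two of
three points of $R$ lie in $H_u$, so does their median. Given $j\ge3$ of these
sets, choose by induction three points that lie in all of them except possibly
the first, second, and third set, respectively. Their median lies in all $j$ sets.
A point common to all $H_u$ equals $\vec y$.
\qed
\end{proof}

\subsection{Sequences}

The shift $\sigma$ acts on real sequences by $(\sigma y)(t)=y(t+1)$, and we write
$qy$ for $q(\sigma)y$ if $q$ is a real polynomial. The sequence $\delta_\tau$ is
$1$ at $\tau$ and $0$ elsewhere. A sequence \emph{settles} if it is eventually
positive, eventually zero, or eventually negative. A polynomial is
\emph{positive-rooted} if it is monic and nonconstant and all its complex roots lie
in $(0,\infty)$. It is \emph{nonnegative} if it is nonzero and has no negative
coefficient.

\begin{lemma}[Settling]\label{lem:settle}
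If $L$ is positive-rooted and $Ly$ is eventually $\ge0$ or eventually $\le0$, then
$y$ settles.
\end{lemma}
\begin{proof}
For $L=\sigma-\lambda$, the sequence $\lambda^{-t}y(t)$ is eventually monotone and
hence settles. In general, remove the factors of $L$ one at a time.
\qed
\end{proof}

We also use P\'olya's theorem~\cite{Polya} in one variable: if a polynomial $q$ is
positive on $(0,\infty)$, then $(1+\sigma)^Nq$ is nonnegative for all large $N$.

\section{Geometric Nontermination Arguments on Cycles}
\label{sec:gnta}

We apply the definition of~\cite{LH} to a cycle.

\begin{definition}[GNTA]\label{def:gnta}
A \emph{GNTA of length $p$} for a branching loop consists of a cycle of length $p$,
written $A\pair{\vec x}{\vec x'}\le\vec b$, vectors
$\vec x_1,\vec y_1,\ldots,\vec y_k$, and numbers
$\lambda_1,\ldots,\lambda_k,\mu_1,\ldots,\mu_{k-1}\ge0$ such that
\begin{align}
A\pair{\vec x_1}{\vec x_1+\sum_i\vec y_i}&\le\vec b,\tag{point}\\
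A\pair{\vec y_i}{\lambda_i\vec y_i+\mu_{i-1}\vec y_{i-1}}&\le\vec0
\quad\text{for }1\le i\le k,\tag{ray}
\end{align}
where $\mu_0\vec y_0$ stands for $\vec0$.
\end{definition}

\begin{proposition}[Cycles]\label{prop:cycles}
A cycle has a GNTA iff it is nonterminating. In particular, a branching loop with a
GNTA is nonterminating.
\end{proposition}
\begin{proof}
That a GNTA yields an infinite execution is the soundness result of~\cite{LH}.
For the converse we rewrite the execution $\vec x$ of
Theorem~\ref{thm:conjunctive}(a). If $e(t)=\sum_\rho\rho^tp_\rho(t)$ is eventually
$\ge0$ and all its bases are at least $\lambda>0$, then its dominant term shows
that $(\sigma-\lambda)e$ is eventually $\ge0$.

Put $\vec d=(\sigma-1)\vec x$. Let $\prod_{i=1}^k(\sigma-\lambda_i)$ be the minimal
polynomial annihilating $\vec d$, with $\lambda_1\ge\dots\ge\lambda_k\ge1$. Define
$\vec d_k=\vec d$ and $\vec d_{i-1}=(\sigma-\lambda_i)\vec d_i$. Then
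$\vec d_0=\vec0$, and all bases in $\vec d_i$ are at least $\lambda_i$. Applying
the observation repeatedly to the rows of $\vec b-A\pair{\vec x}{\sigma\vec x}$,
we find a time $T$ at which $A\pair{\vec d_i}{\sigma\vec d_i}\le\vec0$ for all $i$.
From $\sigma\vec d_i=\lambda_i\vec d_i+\vec d_{i-1}$ we get
$\vec d(T+k)=\sum_i\alpha_i\vec d_i(T)$ with all $\alpha_i>0$. Take
$\vec x_1=\vec x(T+k)$, $\vec y_i=\alpha_i\vec d_i(T)$, and
$\mu_{i-1}=\alpha_i/\alpha_{i-1}$.
\qed
\end{proof}

\section{Envelopes}
\label{sec:envelopes}

This section is about arbitrary sequences and does not involve programs.
A sequence $s$ is an \emph{envelope} of $x$ if $s(t)\ge x(t)$ for all large $t$ and
$s(t)=x(t)$ for infinitely many $t$. A \emph{form} in $n$ sequences is an
expression $f(s_1,\ldots,s_n)=c+\sum_iq_is_i$ with $c\in\R$ and real polynomials
$q_i$.

\begin{theorem}[Envelopes]\label{thm:envelope}
Let $x_1,\ldots,x_n$ be real sequences and let $\mathcal F$ be a finite set of
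forms. There are envelopes $s_i$ of $x_i$ such that $f(s_1,\ldots,s_n)$ settles for
every $f\in\mathcal F$.
\end{theorem}

We choose the envelopes one after another. For each of them, we reduce all
requirements to a single one: a certain expression $Lw$ has to stay between two
neighbours in a finite ordered list of sequences. Subject to this, we push $w$
down until it touches. We need two kinds of perturbation for this purpose.

\subsection{Bumps and Ramps}

The first kind is a discrete B-spline; see~\cite{Karlin} for the classical theory.

\begin{lemma}[Bumps]\label{lem:bump}
Let $L$ be positive-rooted of degree $k$ and let $t_0<\dots<t_k$. There is a
nonzero, finitely supported sequence $B\ge0$ that vanishes for $t\le t_0$, such
that $LB$ has sign $(-1)^j$ at $t_j$ and is zero elsewhere.
\end{lemma}
\begin{proof}
Identify a finitely supported $v\colon\Z\to\R$ with $\sum_tv(t)X^{-t}$, so that
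$\sigma$ is multiplication by $X$. Divisibility by $L$ amounts to $k$ linear
conditions. Hence some nonzero $v$ supported in $\{t_0,\ldots,t_k\}$ equals $LB$
for a finitely supported $B$.

If $y\ne0$ is finitely supported, then $(\sigma-\lambda)y$ has more sign changes
than $y$, because $\lambda^{-t}y(t)$ starts and ends at zero. Since $v$ has at most
$k$ sign changes, it has exactly $k$, and $B$ has none. Normalize so that $B\ge0$.
The first nonzero value of $LB$ equals that of $B$ and occurs $k$ steps earlier.
So $v(t_0)>0$, and $B$ vanishes before $t_0+k$.
\qed
\end{proof}

The kernel of $L$ has a basis of \emph{modes} $\binom tj\lambda^t$, where $\lambda$
is a root of multiplicity greater than $j$. A ramp switches on one mode at a late
time, and it changes $Lw$ at one point only.

\begin{lemma}[Ramps]\label{lem:ramp}
Let $m$ be a mode of the positive-rooted polynomial $L$. There is a sign
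$\varsigma=\pm1$ such that for all large $\tau$ there are a number
$\kappa_\tau>0$ and a sequence $G_\tau$ with
\[
LG_\tau=\varsigma\kappa_\tau\delta_\tau,\qquad 0\le G_\tau\le m,\qquad
\lim_{t\to\infty}\frac{G_\tau(t)}{m(t)}=1.
\]
Moreover, $G_\tau(t)\to0$ as $\tau\to\infty$ for each fixed $t$.
\end{lemma}
\begin{proof}
Dividing all sequences by $\lambda^t$, we may assume $m(t)=\binom tj$. Write
$L=(\sigma-1)^{j+1}L'$. For each root $\rho$ of $L'$ define a sequence on $\Z$ that
equals $\rho^{t-1}$ on a half-line and is zero elsewhere. The half-line is $t\ge1$
if $\rho<1$, and $t\le0$ if $\rho\ge1$. The operator $\sigma-\rho$ maps this
sequence to $\delta_0$ in the first case and to $-\delta_0$ in the second.

Let $Y\ge0$ be the convolution of these sequences, counted with multiplicity
($Y=\delta_0$ if $L'=1$). The factors with $\rho\ne1$ decay exponentially. Those
with $\rho=1$, if there are any, combine to a polynomial on $t\le0$. Hence $Y$ is
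well defined and $L'Y=\varsigma\delta_0$ for a sign $\varsigma$. Furthermore, $Y$
decays exponentially as $t\to+\infty$, and as $t\to-\infty$ it either tends to zero
or is asymptotic to $c|t|^e$ with $c>0$ and $e\in\N$. It follows that
$\kappa_\tau=1/\sum_{u\ge0}Y(u-\tau)$ is a positive real number for large $\tau$,
and that $\kappa_\tau Y(u-\tau)\to0$ as $\tau\to\infty$ for fixed $u$. Put
\[
G_\tau(t)=\sum_{0\le u<t}\binom{t-1-u}{j}\,\kappa_\tau Y(u-\tau).
\]
Then $((\sigma-1)^{j+1}G_\tau)(t)=\kappa_\tau Y(t-\tau)$, which gives the formula
for $LG_\tau$. The weights $\kappa_\tau Y(u-\tau)$ for $u\ge0$ sum to $1$. This
gives $0\le G_\tau\le m$ and, by dominated convergence, the limit in $t$. The limit
in $\tau$ holds term by term.
\qed
\end{proof}

\subsection{One Sequence}

\begin{lemma}[One Sequence]\label{lem:one}
Let $L$ be positive-rooted and let $U$ be a nonnegative polynomial. Let $x$ and
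$g_1,\ldots,g_r$ be real sequences with $r\ge1$ and $g_1<\dots<g_r$ eventually.
Put $g_0=-\infty$ and $g_{r+1}=+\infty$. There are a sequence $w$ and an index $i$
such that $Uw$ is an envelope of $x$ and $g_i\le Lw\le g_{i+1}$ eventually.
\end{lemma}
\begin{proof}
By shifting $x$ we may assume $U(0)>0$. Call a sequence $w$
\begin{itemize}
\item \emph{admissible} if, for some $0\le i\le r$, eventually
$g_i\le Lw\le g_{i+1}$;
\item \emph{rigid} if, for some $1\le i\le r$, eventually $Lw=g_i$.
\end{itemize}
Let $\mathcal H$ be the set of rigid sequences $b$ such that $Ub>x$ eventually.
We identify sequences in $\mathcal H$ that eventually agree. By
Lemma~\ref{lem:settle}, the difference of two rigid sequences settles. So
$\mathcal H$ is totally ordered by eventual comparison.

\paragraph{Part 1.}
We construct an admissible sequence $a$ such that
\begin{equation}\label{eq:a}
Ua\ge x\text{ eventually,}\qquad
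a<b'\text{ eventually for each }b'\in\mathcal H.
\end{equation}

If $\mathcal H$ is empty, let $a$ be positive and grow so fast that $Ua\ge x$ and
$La\ge g_r$. If $\mathcal H$ has a least element $b$, let $a=b-y$ for a positive
sequence $y$ that decreases very fast. Precisely, we require $y(t+1)/y(t)\to0$, so
that $Ly$ eventually has the sign of $L(0)$. We also require that eventually
$Uy\le Ub-x$ and $|Ly|\le\min_i(g_{i+1}-g_i)$. Then $a$ is admissible and
satisfies~\eqref{eq:a}.

Now suppose that $\mathcal H$ is nonempty and has no least element. Call a subset
\emph{coinitial} if every element of $\mathcal H$ is at least one of its elements.
For some $i$, the set $\mathcal H_i=\{b\in\mathcal H\mid Lb=g_i\}$ is coinitial.
Since $U$ is nonnegative, $\mathcal H_i$ is upward closed in a translate of
$\ker L$. If we use the modes as coordinates, sorted by decreasing growth, the
order on this translate is lexicographic. Minimize the coordinates over
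$\mathcal H_i$ one after another. There is a first mode $m$ whose minimum is not
attained. Pick $b\in\mathcal H_i$ that attains all earlier minima, and let
$c^*\in(0,\infty]$ be the distance from its $m$-coordinate to the infimum. Then
\begin{equation}\label{eq:coinitial}
\{\,b-cm\mid 0\le c<c^*\,\}\text{ is a coinitial subset of }\mathcal H.
\end{equation}

Take the ramps of Lemma~\ref{lem:ramp} for $m$. Subtracting a multiple of $G_\tau$
from $b$ moves $Lb$ towards $g_{i-\varsigma}$ at time $\tau$. The largest multiple
that does not overshoot is
\[\gamma_\tau=|g_i(\tau)-g_{i-\varsigma}(\tau)|/\kappa_\tau\in(0,\infty].\]
Below, $\tau$ ranges over all sufficiently large times.

If $\sum_\tau\gamma_\tau<\infty$, put
$\tilde b=b-\sum_\tau\gamma_\tau(G_\tau-m)$. Then $L\tilde b=g_{i-\varsigma}$
eventually, and $\tilde b-b=o(m)$ by dominated convergence. Hence
\eqref{eq:coinitial} also holds for $\tilde b$. We replace $b$ by $\tilde b$ and
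$i$ by $i-\varsigma$. The index always moves in the same direction, and
$\gamma_\tau=\infty$ at the end of the list. So after finitely many replacements
we have $\sum_\tau\gamma_\tau=\infty$.

Choose $0=c_0<c_1<\cdots$ tending to $c^*$, and $N_1<N_2<\cdots$ such that
\begin{equation}\label{eq:N}
(U(b-c_{l+1}m))(t)\ge x(t)\quad\text{for }t\ge N_l.
\end{equation}
For $l=1,2,\ldots$ choose pairwise disjoint finite sets $I_l$ of times and numbers
$0\le\alpha_\tau\le\gamma_\tau$ with $\sum_{\tau\in I_l}\alpha_\tau=c_l-c_{l-1}$.
Put $y_l=\sum_{\tau\in I_l}\alpha_\tau G_\tau$, so that
$0\le y_l\le(c_l-c_{l-1})m$. Because $\sum_\tau\gamma_\tau$ diverges, $I_l$ can be
taken arbitrarily late. Since $G_\tau\to0$ pointwise, we can therefore also achieve
\[
y_l(t)\le2^{-l}\min_{1\le h\le l}(c_h-c_{h-1})\,m(t)
\quad\text{for }t\le N_l+\deg U.
\]
For $t\le N_{l+1}+\deg U$ these bounds give
\[
\sum_hy_h(t)\le c_l\,m(t)+\sum_{h>l}2^{-h}(c_{l+1}-c_l)\,m(t)\le c_{l+1}m(t).
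\]
Thus $a=b-\sum_hy_h$ is well defined, and \eqref{eq:N} yields $Ua\ge x$ on each
interval $[N_l,N_{l+1}]$. By the choice of the $\alpha_\tau$, the sequence $La$
eventually lies between $g_i$ and $g_{i-\varsigma}$. Finally,
$\liminf_{t\to\infty}(b-a)/m\ge c^*$, because $G_\tau/m\to1$. Together with
\eqref{eq:coinitial} this proves \eqref{eq:a}.

\paragraph{Part 2.}
Fix $i$ and $T$ such that $w=a$ satisfies
\begin{equation}\label{eq:W}
w\le a,\qquad Uw\ge x,\qquad g_i\le Lw\le g_{i+1}
\qquad\text{at all times }t\ge T.
\end{equation}
Consider all sequences $(w(t))_{t\ge T}$ that satisfy \eqref{eq:W}. Since $U(0)>0$,
the first two conditions confine each $w(t)$ to a compact interval. All conditions
are closed under pointwise limits. By Zorn's lemma there is a pointwise minimal
solution $w$. We claim that $Uw$ is an envelope of $x$.

Otherwise $Uw>x$ from some time $T'\ge T$ on. Then $w$ is not rigid, for it would
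be an element of $\mathcal H$ with $w\le a$, contrary to \eqref{eq:a}. Hence
$Lw>g_i$ infinitely often and $Lw<g_{i+1}$ infinitely often. With $k=\deg L$,
choose $T'+\deg U\le t_0<\dots<t_k$ such that the first inequality holds at $t_j$
for even $j$ and the second for odd $j$. Let $B$ be the bump of
Lemma~\ref{lem:bump}. Subtracting $\varepsilon B$ from $w$ tightens only finitely
many of the inequalities \eqref{eq:W}, and all of these are strict. So
$w-\varepsilon B$ satisfies \eqref{eq:W} for small $\varepsilon>0$, which
contradicts minimality.
\qed
\end{proof}

\subsection{Several Sequences}

\begin{proof}[of Theorem~\ref{thm:envelope}]
We prove the following statement by induction on $n$. For every nonnegative
polynomial $U$ and every finite set $\mathcal F$ of forms, there are
$w_1,\ldots,w_n$ such that $Uw_i$ is an envelope of $x_i$ and
$f(w_1,\ldots,w_n)$ settles for all $f\in\mathcal F$. The theorem is the case
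$U=1$. For $n=0$ all forms are constants.

Let $n\ge1$, and let $\mathcal F'$ consist of those forms
$f=c_f+\sum_iq_{f,i}w_i$ in $\mathcal F$ with $q_{f,n}\ne0$. By adding the form
$w_n$ we may assume $\mathcal F'\ne\emptyset$. After negating $f$ if necessary, we
have $q_{f,n}=q_f^+q_f^-$, where $q_f^+$ is positive-rooted or $1$, and $q_f^-$ is
positive on $(0,\infty)$. By P\'olya's theorem there is $V=(1+\sigma)^N$ such that
all $Q_f=Vq_f^-$ are nonnegative. Define
\[
L=(\sigma-1)\prod_{f\in\mathcal F'}q_f^+,\qquad L_f=L/q_f^+,\qquad
Q=\prod_{f\in\mathcal F'}Q_f.
\]
We look for a solution with $w_n=Vv_n$ and $w_i=Qv_i$ for $i<n$. The polynomial
$L_f$ is positive-rooted and annihilates constants. Hence, for $f\in\mathcal F'$,
\begin{equation}\label{eq:eliminate}
L_f\,f(w_1,\ldots,w_n)=Q_f\,(Lv_n-g_f),\qquad
g_f=-\sum_{i<n}L_f\,q_{f,i}\,\frac{Q}{Q_f}\,v_i.
\end{equation}

Apply the induction hypothesis to $x_1,\ldots,x_{n-1}$ with the polynomial $UQ$.
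As forms in $v_1,\ldots,v_{n-1}$ take all differences $g_f-g_{\tilde f}$ and all
$f(Qv_1,\ldots,Qv_{n-1})$ with $f\in\mathcal F\setminus\mathcal F'$. For the
resulting sequences $v_i$, any two of the $g_f$ are eventually equal or eventually
strictly ordered. Now Lemma~\ref{lem:one}, applied to $L$, $UV$, and $x_n$, gives
$v_n$ such that $Uw_n$ is an envelope of $x_n$ and each $Lv_n-g_f$ is eventually
$\ge0$ or eventually $\le0$. Applying $Q_f$ preserves this. So
$f(w_1,\ldots,w_n)$ settles by \eqref{eq:eliminate} and Lemma~\ref{lem:settle}.
\qed
\end{proof}

\section{Completeness}
\label{sec:completeness}

\begin{theorem}[Completeness]\label{thm:completeness}
Let $R$ be a nonterminating branching loop with $n$ variables and non-strict
inequalities.
\begin{enumerate}
\item[(a)] If $R$ is max-closed or min-closed, it has a GNTA of length $1$.
\item[(b)] If $R$ is median-closed, it has a GNTA of length $p$, where $p$ is the
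largest power of two with $p\le2n$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:cycles}, it suffices to find a nonterminating cycle of the
stated length.

\subsection{Maximum and Minimum}

\begin{lemma}[Envelope Executions]\label{lem:max}
Let $R$ be a max-closed branching loop, with strict inequalities allowed, and let
$\vec x$ be an infinite execution. Let $S_1,\ldots,S_h\subseteq\R^{2n}$ be
semilinear. There is a vector $\vec s$ of envelopes of the components of $\vec x$
such that $(\vec s(t),\vec s(t+1))$ is eventually in $R$ and, for each $j$,
eventually in $S_j$ or eventually outside $S_j$.
\end{lemma}
\begin{proof}
The sets $R_1,\ldots,R_{2n}$ of Lemma~\ref{lem:local}(a) are semilinear. Every
affine function of $(\vec s(t),\vec s(t+1))$ is a form. By
Theorem~\ref{thm:envelope} we can thus choose $\vec s$ such that membership of
$(\vec s(t),\vec s(t+1))$ in each $R_i$ and each $S_j$ is eventually constant.

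Fix $i$. For large $t$ we have
$(\vec x(t),\vec x(t+1))\le(\vec s(t),\vec s(t+1))$, and for infinitely many $t$
equality holds in coordinate $i$. Hence $(\vec s(t),\vec s(t+1))\in R_i$ infinitely
often, and therefore eventually. It remains to note that $R=\bigcap_iR_i$.
\qed
\end{proof}

Taking the paths of $R$ as the sets $S_j$ proves
Theorem~\ref{thm:completeness}(a); the min-closed case follows by negating the
variables. Taking any cover of $R$ gives a proof rule for termination.

\begin{corollary}[Unions]\label{cor:union}
A max-closed or min-closed branching loop, with strict inequalities allowed,
terminates if it is contained in a finite union of terminating semilinear
relations.
\end{corollary}

\subsection{Median}

For the median we combine three sequences: the upper envelope, the lower envelope,
and a periodic sequence of typical values. For a literal $\ell$ on $\R^n$ we write
$x_\ell(t)=\ell(\vec x(t))$.

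\begin{lemma}[Typical Values]\label{lem:typical}
Let $\vec x$ be any sequence in $\R^n$, and let $p$ be as in
Theorem~\ref{thm:completeness}(b). There are $p$-periodic sequences $m_\ell$ in
$[-\infty,\infty]$ with $m_{-\ell}=-m_\ell$ and the following property. For all
literals $\ell,\ell'$, all $e,e'\in\{0,1\}$, all $t$, and all real
$a>m_\ell(t+e)$ and $b>m_{\ell'}(t+e')$, there is a time $\tau$ with
\[x_\ell(\tau+e)\le a\qquad\text{and}\qquad x_{\ell'}(\tau+e')\le b.\]
\end{lemma}
\begin{proof}
Let $\nu$ be a shift-invariant, finitely additive probability measure on all
subsets of $\N$, for instance one given by a Banach limit. Define
\[
\lo_\ell=\inf\{c\mid\nu(x_\ell\le c)\ge\tfrac12\},\qquad
\hi_\ell=\inf\{c\mid\nu(x_\ell\le c)>\tfrac12\}.
\]
Then $\lo_\ell\le\hi_\ell$ and $\lo_{-\ell}=-\hi_\ell$. If the two values agree,
let $m_\ell$ be constant with this value. Otherwise call $\ell$ \emph{split}.

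For split $\ell$ and $t\in\Z$, let $A(\ell,t)$ be the set
$\{\tau\mid x_\ell(\tau+t)\le c\}$ modulo null sets, where $\lo_\ell<c<\hi_\ell$.
It has measure $\frac12$ and does not depend on $c$. Its complement is
$A(-\ell,t)$. Form a graph on the pairs $(\ell,t)$ by joining $(\ell,t)$ and
$(\ell',t')$ if $|t-t'|\le1$ and $A(\ell,t)=A(\ell',t')$. We colour its connected
components with $0$ and $1$, $p$-periodically in $t$, such that $(\ell,t)$ and
$(-\ell,t)$ get different colours.

The group $\Lambda=\Z\times\Z/2\Z$ acts on the graph by shifting $t$ and negating
$\ell$. The action on vertices is free and has at most $n$ orbits. After choosing
one representative for each orbit, the edges of the quotient graph carry labels in
$\Lambda$ whose first entries lie in $\{-1,0,1\}$; here we take representatives
with $t=0$. The stabilizer $H$ of a component consists of the labels of closed
walks. It is generated by the labels of simple cycles, whose first entries have
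absolute value at most $n$. Also $(0,1)\notin H$, because $A$ is constant on
components. So $H$ is trivial or is generated by one element $(k,\eta)$ with
$1\le k\le n$.

The orbit of the component is a copy of $\Lambda/H$. If $H\subseteq\Z\times\{0\}$,
give $(t,\theta)\in\Lambda$ the colour $\theta$. Otherwise $\eta=1$. Let $2^j$ be
the largest power of two dividing $k$, and use the colour
$\theta+\lfloor t/2^j\rfloor\bmod2$. In both cases the colour is invariant under
$H$ and changes under negation. It has period $p$, since $2^{j+1}\le2n$.

Put $m_\ell(t)=\lo_\ell$ if $(\ell,t)$ has colour $0$, and $m_\ell(t)=\hi_\ell$
otherwise. Each of the two conditions on $\tau$ in the lemma defines a set of
measure at least $\frac12$. If $m_\ell(t+e)=\hi_\ell$ or
$m_{\ell'}(t+e')=\hi_{\ell'}$, one of the measures exceeds $\frac12$, and the sets
meet. Otherwise both literals are split and both pairs have colour $0$. Then
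$(\ell,t+e)$ and $(-\ell',t+e')$ are not joined, so $A(\ell,e)$ is not the
complement of $A(\ell',e')$. These two sets of measure $\frac12$ therefore
intersect in positive measure. Up to a null set, every $\tau$ in the intersection
is as required.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:completeness}(b)]
Let $\vec x$ be an infinite execution and take $m_\ell$ from
Lemma~\ref{lem:typical}. We will choose envelopes $s_\ell$ of all $2n$ sequences
$x_\ell$. Put $r_\ell=-s_{-\ell}$, so that $r_\ell\le x_\ell\le s_\ell$ eventually,
and define
\[y_\ell(t)=\med\big(r_\ell(t),\,m_\ell(t),\,s_\ell(t)\big).\]
These values are finite and $y_{-\ell}=-y_\ell$. Hence they are the literals of a
sequence $\vec y$ in $\R^n$.

A literal $u$ on $\R^{2n}$ is a literal $\ell$ on $\R^n$ together with a time offset
$e\in\{0,1\}$. We write $s_u(t)$ for $s_\ell(t+e)$, and similarly $r_u,m_u,y_u$. By
Theorem~\ref{thm:envelope}, we can choose the envelopes such that each of the
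following finitely many conditions is eventually true or eventually false:
\begin{enumerate}
\item[(i)] $(s_u(t),r_v(t))\in R_{uv}$, with $R_{uv}$ as in
Lemma~\ref{lem:local}(b);
\item[(ii)] each comparison of $r_\ell(t)$ or $s_\ell(t)$ with one of the finite
values taken by $m_\ell$;
\item[(iii)] each inequality of $R$, after replacing every coordinate $u$ by
$r_u(t)$, by $s_u(t)$, or by a finite value taken by $m_u$, in any combination.
\end{enumerate}

Condition (i) holds at the infinitely many large times at which $r_v$ touches the
execution. So it holds eventually. Fix a large $t$ and literals $u,v$. The set
$R_{uv}$ is upward closed and topologically closed. If $y_u(t)=s_u(t)$, then (i)
and $y_v(t)\ge r_v(t)$ give $(y_u(t),y_v(t))\in R_{uv}$. The case $y_v(t)=s_v(t)$
is symmetric. In the remaining case $y_u(t)\ge m_u(t)$ and $y_v(t)\ge m_v(t)$.
Then $(y_u(t)+\varepsilon,y_v(t)+\varepsilon)\in R_{uv}$ for all $\varepsilon>0$ by
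Lemma~\ref{lem:typical}, and again $(y_u(t),y_v(t))\in R_{uv}$. By
Lemma~\ref{lem:local}(b), a tail of $\vec y$ is an infinite execution.

By (ii), on each residue class of $t$ modulo $p$, each $y_u$ eventually coincides
with $r_u$, with $s_u$, or with a constant value of $m_u$. By (iii), the set of
inequalities of $R$ satisfied by $(\vec y(t),\vec y(t+1))$ eventually depends only
on $t\bmod p$. Thus a tail of $\vec y$ follows a cycle of length $p$.
\qed
\end{proof}

\begin{example}[Length $2n$ Is Needed]
Let $n$ be a power of two, and consider the loop with $x_i\in\{-1,1\}$ and
$\vec x'=(x_2,\ldots,x_n,-x_1)$. It is median-closed. After $n$ steps the state is
negated, so the period of every execution divides $2n$ but not $n$. It therefore
equals $2n$. A path determines the state, so no shorter cycle is nonterminating.
\qed
\end{example}

\section{Decidability and Its Limits}
\label{sec:decidability}

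\subsection{Decision Procedures}

Each closure property is a universal sentence of linear arithmetic, so we can test
whether the next theorem applies to a given loop.

\begin{theorem}[Decidability]\label{thm:decidable}
Termination of branching loops with non-strict inequalities that are max-closed,
min-closed, or median-closed is in coNP. For max-closed and min-closed loops,
termination remains decidable if strict inequalities are allowed.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:completeness}, we can certify nontermination by guessing a
cycle of length $p\le2n$. If we keep its intermediate states as variables, we get a
conjunctive loop of polynomial size. Theorem~\ref{thm:conjunctive}(c) applies to
this loop.

For the second claim, Corollary~\ref{cor:union} reduces the problem to a single
path $P$. Write it as $A\vec x+A'\vec x'\le\vec b$, where the rows in some set $S$
are strict, and let $\vec1_S$ be the indicator vector of $S$. For $\varepsilon>0$
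consider the non-strict conjunctive loop
\[
P_\varepsilon\colon\quad
A\vec z+\varepsilon A'\vec z'+\vec1_S\le u\vec b,\qquad u\ge1,\qquad
\varepsilon u'=u.
\]
An infinite execution of $P_\varepsilon$ gives one of $P$, namely $\vec z/u$. We
show that, conversely, if $P$ is nonterminating then so is $P_\varepsilon$ for some
rational $\varepsilon>0$.

Let $K$ be the homogeneous loop $A\vec x+A'\vec x'\le h\vec b$, $h'=h\ge0$, with
all rows non-strict. Its infinite executions form a convex cone. The cones $V_j$ of
their $j$-th states decrease, so $V_j$ and $V_{j+1}$ have the same span for some
$j$. Take an execution of $P$, with $h=1$, and add an execution of $K$ whose state
$j+1$ is in the relative interior of $V_{j+1}$. This yields a transition
$(\vec v,\vec v')$ of $K$ that has $h>0$ and is strict on $S$, with
$\vec v\in V_j$ and $\vec v'$ in the relative interior of $V_{j+1}$. For a small
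rational $\varepsilon\in(0,1)$, the state $\vec v'-\varepsilon\vec v$ lies in
$V_{j+1}$ and hence starts an infinite execution $\vec w$ of $K$.

Put $\vec v(0)=\vec v$ and $\vec v(t+1)=\varepsilon\vec v(t)+\vec w(t)$. The first
transition of this sequence is $(\vec v,\vec v')$. Each later one is $\varepsilon$
times the previous one plus a transition of $K$. So it is an execution of $K$ whose
slack on $S$ is at least $c\varepsilon^t$ for some $c>0$. For large $M$, the
sequence $M\varepsilon^{-t}\vec v(t)$ is an execution of $P_\varepsilon$.

The condition in Theorem~\ref{thm:conjunctive}(b) is sufficient for nontermination
for arbitrary real coefficients. Hence $P$ is nonterminating iff this condition
holds for $P_\varepsilon$ for some real $\varepsilon>0$. That is a sentence in the
decidable first-order theory of the reals.
\qed
\end{proof}

A map $F$ is \emph{monotone} if $\vec x\le\vec y$ implies
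$F(\vec x)\le F(\vec y)$.

\begin{corollary}[Fairness and Monotone Maps]
The following problems are decidable.
\begin{enumerate}
\item[(a)] Does a max-closed branching loop have an execution that visits each of
finitely many upward closed semilinear sets infinitely often?
\item[(b)] Given a monotone map $F\colon\R^n\to\R^n$ with semilinear graph and an
upward closed semilinear set $G$, does the program
\emph{\texttt{while} $\vec x\in G$ \texttt{do} $\vec x:=F(\vec x)$} terminate from
every state?
\item[(c)] Given such a map $F$, do all its orbits converge to $\vec0$?
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By Lemma~\ref{lem:max}, such an execution has an envelope that eventually stays
in all the sets. So we add them to the guard, which keeps the loop max-closed.

(b) The relation $\vec x'\le F(\vec x)$ is max-closed, and each of its executions
is bounded above by the orbit of its first state. Hence the program terminates iff
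the loop $\vec x\in G\land\vec x'\le F(\vec x)$ does.

(c) By the arguments for (a) and (b), some orbit has $\limsup_tx_i(t)>0$ iff the
max-closed loop $\vec x'\le F(\vec x)\land c'=c\land0<c\le x_i$ is nonterminating.
The condition $\liminf_tx_i(t)<0$ is dual.
\qed
\end{proof}

\begin{example}[Stems]\label{ex:stem}
Theorem~\ref{thm:decidable} does not extend to lasso programs, in which a stem
restricts the initial state. Write a counter machine as a deterministic branching
loop $R$, using the tests $x\le0$ and $x\ge1$. Let $\tilde R$ consist of the
transitions $((\vec x,-\vec x),(\vec x',-\vec x'))$ with $(\vec x,\vec x')\in R$.
By Lemma~\ref{lem:local}(a), its least max-closed superset is a computable
branching loop. A transition of that loop from $(\vec x,-\vec x)$ is a maximum of
transitions of $\tilde R$ whose sources are at most $(\vec x,-\vec x)$, and hence
equal to it. So from such a state the loop simulates the machine exactly.
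Termination of max-closed loops from a given state is therefore undecidable.
\qed
\end{example}

\subsection{A Dichotomy}

A \emph{constraint language} $\Gamma$ is a set of relations over $\R$, each a finite
union of closed rational polyhedra. A \emph{$\Gamma$-loop} is a conjunction of
relations from $\Gamma$, given by their formulas and applied to primed or unprimed
variables. We say that $\Gamma$ \emph{has thresholds} if it contains the bounds
$x\le c$ and $x\ge c$ and the threshold clause $x\le c\lor y\ge d$ for all rational
$c,d$. These relations have all three closure properties.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\Gamma$ be a constraint language that has thresholds.
\begin{enumerate}
\item[(a)] If all its relations are max-closed, or all are min-closed, or all are
median-closed, then termination of $\Gamma$-loops is in coNP. Every nonterminating
$\Gamma$-loop with $n$ variables has a GNTA of length at most $2n$.
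\item[(b)] Otherwise termination is PSPACE-hard, and there are nonterminating
$\Gamma$-loops with $O(n)$ variables and no GNTA of length less than $2^n$. If, in
addition, $\Gamma$ contains $x\le y+z$, then termination is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:completeness} and~\ref{thm:decidable}. For
(b), note that we may quantify existentially in a loop body by adding variables
that occur only unprimed.

With thresholds we can restrict a variable $x$ to a finite set
$c_0<\dots<c_h$ of rationals, and in particular to $\{0,1\}$. We can then define
bits $b_j$ that indicate $x\ge c_j$ by
\[(x\le c_{j-1}\lor b_j\ge1)\ \land\ (b_j\le0\lor x\ge c_j).\]
The encoding $x\mapsto(b_1,\ldots,b_h)$ is injective and commutes with maximum,
minimum, and median. For each of these operations, some relation in $\Gamma$ is not
closed under it, and by semilinearity this is witnessed by rational tuples.
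Restricting to the entries of these tuples and encoding them gives a definable
Boolean relation that is not closed under the operation. We can also define the
Boolean constants and implication, which is not affine over $\Z/2\Z$.

Schaefer~\cite[Thm.~3.0]{Schaefer} proved that a set of Boolean relations that is
not Horn, dual Horn, 2-CNF, or affine defines every Boolean relation by means of
conjunction, existential quantification, and constants. Hence a $\Gamma$-loop can
evaluate any Boolean circuit, with constant overhead per gate.

A cyclic $n$-bit counter now gives the claimed loops, since every path fixes the
values of all bits. For hardness, take a polynomially space-bounded Turing machine
and an input. Simulate the machine next to a binary counter whose range exceeds the
number of configurations. Reset the machine to its initial configuration whenever
the counter overflows, and allow no transition from an accepting configuration.
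This loop terminates iff the machine accepts.

Finally, suppose that $\Gamma$ contains $x\le y+z$. We simulate a counter machine,
keeping its control state in bits. For a register $r\ge0$, the clauses
$r\le0\lor b\ge1$ and $b\le0\lor r\ge1$ make the bit $b$ a zero test. The circuit
determines an increment $d\in\{-1,0,1\}$ and its negative $e$. Then
$r'\le r+d\land r\le r'+e$ expresses $r'=r+d$. Every infinite run of the machine
gives an infinite execution. Conversely, rounding the registers down turns an
infinite execution into an infinite run. So the loop terminates iff the machine
halts from every configuration, which is undecidable~\cite{BBKPT}.
\qed
\end{proof}

The relation $x\le y+z$ is max-closed. The tuples $(1,1,0)$, $(1,0,1)$, and
$(0,0,0)$ show that it is neither min-closed nor median-closed. Thus the max-closed
relations form a \emph{maximal} constraint language with decidable termination:
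adding any further relation makes the problem undecidable. The same holds for the
min-closed relations.

\section{Related Work}
\label{sec:related-work}

For conjunctive loops over the reals, Tiwari~\cite{Tiwari} and
Braverman~\cite{Braverman} decided the deterministic case, and Guilmant et
al.~\cite{GLOW} the nondeterministic case with two variables. Karimov, Ouaknine,
and Worrell~\cite{KOW} settled all dimensions, and Wang and Tan~\cite{WT} gave
certificates of polynomial size. We use the last two results for individual cycles.
Our classes neither contain the conjunctive loops nor are contained in them.
See~\cite{BGOW} for a survey.

Well-known decidable classes with branching restrict the arithmetic. Size-change
graphs~\cite{LJB} only compare values, and gap-order constraints~\cite{BozP} add
nonnegative offsets. With arbitrary offsets, the size-change problem is already
undecidable~\cite{BA}. For piecewise affine maps without monotonicity, mortality
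and global convergence are undecidable~\cite{BBKPT}. Regular orbits are known to
exist for nonexpansive piecewise linear maps~\cite{Kohlberg}, and there is a theory
of generalized eigenvectors for maxima of nonnegative matrices~\cite{Zijm}.
Corollary~\ref{cor:union} resembles the rule of Podelski and
Rybalchenko~\cite{PR}. Their rule applies to all relations, but it requires a cover
of the transitive closure. For max-closed and min-closed loops, a semilinear cover
of the relation itself is enough.

The three closure properties come from constraint
satisfaction~\cite{Schaefer,JC,JCC}. Bodirsky and Mamino~\cite{BM} described the
max-closed semilinear relations and studied finite systems of such constraints.
On finite domains, closure under an operation is known to force short
cycles~\cite{BKN}. Lemma~\ref{lem:typical} is a quantitative relative of the fixed
cube theorem for median graphs~\cite{BV}, and the use of invariant measures to find
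such cubes appears in~\cite{BT}. These results need finiteness or compactness.
Theorem~\ref{thm:envelope} takes their place for unbounded executions.

Tight regular majorants of a single function are classical, for instance as
proximate orders~\cite{Levin}. We do not know of an earlier result that controls
prescribed linear combinations of shifts of several majorants at once.

\section{Conclusion}
\label{sec:conclusion}

For real loops without a stem and with non-strict inequalities, closure under
maximum, minimum, or median makes GNTAs on short cycles complete. Termination of
these branching loops therefore reduces to the conjunctive case. A tool that
examines one cycle at a time may stop after the single paths, or after the cycles
of length at most $2n$. Among constraint languages with thresholds, no other
language admits a polynomial bound of this kind.

Several questions remain. Our proof for the median uses that the relation is
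topologically closed, and we have not treated strict inequalities there. We have
not determined whether the coNP bound is tight for any of the three classes.
Finally, a version of Theorem~\ref{thm:envelope} for polynomial tests would extend
Corollary~\ref{cor:union} to semialgebraic loops.

\end{document}
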